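\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\enc}{\operatorname{enc}}

\begin{document}

\title{A Data-Rate Theorem for Distributed Nonconvex Optimization\\ under the Polyak--{\L}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
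We determine, up to absolute constant factors, how much communication is needed by agents that compute in continuous time and broadcast in discrete time to minimize a smooth function satisfying the Polyak--{\L}ojasiewicz (PL) inequality. Each agent owns a block of the $n$ variables, at most two thirds of them, and has unlimited access to its block of the gradient. Suppose that $n$, the condition number $\kappa$, and $1/\varepsilon$ each exceed an absolute constant. Then reducing the optimality gap by a factor $\varepsilon$ takes $\Theta(n\kappa\log(1/\varepsilon))$ bits in the worst case. The lower bound applies to all randomized protocols, and a quantized update-and-hold algorithm attains it. No relation among $n$, $\kappa$, and $\varepsilon$ is required, so the dimension can stay fixed as time tends to infinity. This yields a data-rate theorem: with $\mathcal R$ bits per unit time, the best exponential convergence rate that can be guaranteed uniformly over the class is $\Theta(\mathcal R/(n\kappa))$. In the same dimensions, we also determine the bit complexity of finding approximate stationary points of smooth nonconvex functions.
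\end{abstract}

\section{Introduction}

\subsection{Motivation}
Hendrickson, Hustig-Schultz, Hale, and Sanfelice~\cite{source} model multi-agent optimization as a hybrid system. Each agent moves its own block of the decision variable in continuous time, and the agents exchange information only when a shared timer expires. For an objective with a $K$-Lipschitz gradient and PL constant $\beta$, they prove that holding the gradient constant between exchanges gives global exponential stability. At the jumps this method is gradient descent, so with timer periods of order $1/K$ it gains a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ exchanges, where $\kappa=K/\beta$.

The reason for such a model is that communication is scarce while computation runs all the time. Yet an update-and-hold agent evaluates only one gradient per flow interval. It could instead explore its part of the objective everywhere and send only what the others need. How much communication could the best such design save?

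Control theory answers questions of this kind with data-rate theorems, which give the bit rate needed for a prescribed exponential rate~\cite{nair,tatikonda}. Such a theorem concerns a system of fixed dimension over an unbounded horizon. It cannot be derived from the usual hard instances in optimization, whose dimension grows with the number of iterations. Fixing the dimension can also change the answer: for convex costs, cutting-plane protocols then need a number of bits that is only polylogarithmic in the accuracy, whatever the conditioning~\cite{tl}. We show that the PL class admits no such saving.

\subsection{Contributions}
The lower bounds below assume that no agent owns more than two thirds of the variables, and that the dimension, the condition number, and the inverse accuracy exceed absolute constants. These constants are large and have not been optimized.
\begin{itemize}
\item We prove that $\Theta(n\kappa\log(1/\varepsilon))$ bits are necessary and sufficient in the worst case (Theorem~\ref{thm:bits}). The lower bound allows randomization, arbitrary messages, and unlimited local computation.
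\item We deduce that the best uniform exponential rate at bit rate $\mathcal R$ is $\Theta(\mathcal R/(n\kappa))$, and that a quantized update-and-hold law attains it (Theorem~\ref{thm:rate}).
\item We show that finding a point with gradient norm at most $\nu$ for a $K$-smooth function with initial gap $\Delta$ takes $\Theta(nK\Delta/\nu^2)$ bits, once $K\Delta/\nu^2$ exceeds an absolute constant (Corollary~\ref{cor:stat}).
\end{itemize}

\subsection{Related Work}
Tsitsiklis and Luo~\cite{tl} began the study of the bit complexity of optimization, with a lower bound of order $n\log(1/\varepsilon)$ for two agents. Multi-agent extensions appear in~\cite{ak,ghadiri}. Alistarh and Korhonen~\cite{ak} note that their lower bound does not improve with $\kappa$, and they leave that dependence open. Bounds that grow with the conditioning or the iteration count are known for restricted algorithm classes~\cite{as,tyurin}, including for convex problems with partitioned variables~\cite{clz}.

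In the oracle model, gradient descent is optimal for finding stationary points~\cite{carmon} and, among deterministic methods, under the PL inequality~\cite{yfl}. Both results use growing dimension. Stationary points in fixed dimension are studied in~\cite{hz}, and two recent preprints show that the oracle complexity of gradient descent cannot be improved even in small fixed dimensions~\cite{fixA,fixB}. These are the closest results to ours in their treatment of dimension. They do not bound communication, because our agents make unlimited oracle calls. To our knowledge, no bit lower bound linear in $\kappa$ was known in fixed dimension.

Query bounds can often be lifted to communication bounds by splitting each oracle answer between two parties~\cite{gpw}. Equilibria~\cite{br} and local search~\cite{bdn} have been treated this way, and from those works we take the idea of extra variables through which each party reports its local data. In general lifting theorems, the shares grow with the size of the instance. Our smallest features have room for only $O(n)$ bits, regardless of $\kappa$ and $\varepsilon$, so we give a direct argument. It combines resampling the tail of a hidden path~\cite{aaronson}, conditional information and the cut-and-paste identity~\cite{bjks}, random self-reducible gadgets with a symmetry argument~\cite{gp}, and the discrepancy of the inner product~\cite{cg,bw}. The upper bound uses the standard PL analysis~\cite{karimi} with variable-length coding, as in~\cite{qsgd}.

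\subsection{Organization}
Section~\ref{sec:prob} states the problem and the algorithm, and Section~\ref{sec:hybrid} proves the upper bound. Section~\ref{sec:hard} constructs the hard objectives. Section~\ref{sec:rate} proves the main theorems, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

\section{Problem Statement and Algorithm Overview}\label{sec:prob}

\textbf{Notation and Terminology.}
We write $|\cdot|$ for the Euclidean norm and the induced operator norm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Entropy $\Ent$ and mutual information $\I$ use natural logarithms. Fix a $C^\infty$ function $\theta:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, decreases strictly in between, is concave on $[1,3/2]$, and has $\theta(3/2)=1/2$. Concavity gives
\begin{equation}\label{eq:theta}
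1-\theta\le|\theta'|\quad\text{wherever }\theta\ge 1/2 .
\end{equation}
A \emph{ramp} on an interval is $\theta$ or $1-\theta$, composed with the increasing affine map of that interval onto $[1,2]$.

\subsection{Problem Formulation}
There are $N$ agents. Agent $i$ owns the block $x_i\in\R^{n_i}$ of $x\in\R^n$, and $\nabla_iL$ is the corresponding block of the gradient. The agents start at $x=0$ and know constants $K\ge\beta>0$ and $\Delta>0$. We set $\kappa=K/\beta$.

\begin{assumption}\label{as:L}
The objective $L:\R^n\to\R$ is $C^2$, has a $K$-Lipschitz gradient, and attains its minimum $L^*$. Moreover, $L(0)-L^*\le\Delta$, and $\frac12|\nabla L(x)|^2\ge\beta(L(x)-L^*)$ for all $x$.
\end{assumption}

Let $\mathcal F$ be the class of these objectives. The next assumption excludes an agent that owns almost the whole problem.

\begin{assumption}\label{as:blocks}
We have $n_i\le 2n/3$ for every $i$.
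\end{assumption}

\begin{problem}\label{prob}
Given $\varepsilon\in(0,1)$, steer $x$ so that, at a prescribed finite time, $L(x)-L^*\le\varepsilon\Delta$ holds with probability at least $2/3$ for every $L\in\mathcal F$.
\end{problem}

\subsection{Mathematical Framework}
As in~\cite{source}, communication events are generated by a shared timer that is reset into $[\tau_{\min},\tau_{\max}]$, with $\tau_{\min}>0$. The resets do not depend on $L$, and we regard them as part of the agents' shared randomness.

\begin{definition}[Protocol]
Agent $i$ knows the entire function $\nabla_iL:\R^n\to\R^{n_i}$. At each event it broadcasts a finite, possibly empty, binary word. This word and the agent's state $x_i(t)$ are arbitrary functions of $\nabla_iL$, the time, the earlier broadcasts, and the shared randomness. The \emph{transcript} is the list of all broadcast words. The protocol \emph{uses at most $B$ bits} by time $t$ if, for each value of the randomness, at most $2^B$ transcripts occur up to time $t$ as $L$ ranges over the class.
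\end{definition}

A protocol that sends at most $B$ binary digits with prefix-free codes uses at most $B$ bits. Counting transcripts also accounts for information conveyed by staying silent at an event. Let $B^*(\varepsilon)$ be the least number of bits with which a protocol solves Problem~\ref{prob}.

For the upper bound we quantize the update-and-hold law. Let $[y]_h$ be the result of rounding every coordinate of $y$ toward zero to a multiple of $h$.

\begin{algo}[Quantized update-and-hold]\label{alg}
Take $\tau_{\min}=\tau_{\max}/2$, with the first event at time $0$. Group the events into phases $p=0,1,\dots$ of $\lceil8\kappa\rceil$ events each, and let $h_p=(2^{-p}\beta\Delta/(4n))^{1/2}$. At an event of phase $p$, agent $i$ broadcasts $u_i=[\nabla_iL(x)]_{h_p}$. A coordinate equal to $mh_p$ is sent as $|m|$ ones, a zero, and a sign bit. Until the next event, $\dot x_i=-u_i/(K\tau_{\max})$.
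\end{algo}

\section{Hybrid System Model}\label{sec:hybrid}
With timer $\tau$ and event counter $j$, Algorithm~\ref{alg} is the hybrid system~\cite{gst}
\[
\begin{aligned}
&\dot x=-u/(K\tau_{\max}),\quad \dot u=0,\quad\dot\tau=-1, &&\tau\in[0,\tau_{\max}],\\
&x^+=x,\quad u^+=[\nabla L(x)]_{h_{p(j)}},\quad \tau^+\in[\tau_{\min},\tau_{\max}],\quad j^+=j+1, &&\tau=0,
\end{aligned}
\]
where $p(j)=\lfloor j/\lceil8\kappa\rceil\rfloor$ and all states start at zero. Every agent receives $u$, so every agent can track $x$. Maximal solutions are complete and non-Zeno, since the velocity is constant on each flow interval and $\tau_{\min}>0$.

\begin{proposition}\label{prop:upper}
Under Assumption~\ref{as:L}, every solution satisfies $L(x)-L^*\le2^{-p}\Delta$ throughout phase $p$, and each phase uses at most $34n\kappa$ bits.
\end{proposition}

\begin{proof}
Rounding toward zero gives $\langle\nabla L(x),u\rangle\ge|u|^2$ at an event. Hence $L(x-\alpha u)\le L(x)-\alpha|u|^2/2$ for $0\le\alpha\le1/K$, and a full flow interval lowers $L$ by at least $|u|^2/(4K)$.

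Suppose that phase $p$ starts with gap at most $\Delta_p=2^{-p}\Delta$. At an event with gap above $\Delta_p/2$, the PL inequality gives $|u|\ge\sqrt{\beta\Delta_p}-\sqrt n\,h_p=\sqrt{\beta\Delta_p}/2$. The gap then falls by at least $\Delta_p/(16\kappa)$, so the phase ends with gap at most $\Delta_p/2$. A coordinate $mh_p$ costs at most $m^2+2$ bits. The phase therefore costs at most $4K\Delta_p/h_p^2+2n\lceil8\kappa\rceil\le34n\kappa$ bits.
\end{proof}

\section{Worst-Case Objective Functions}\label{sec:hard}
We first build a function of $\xi=(\sigma,w)$. The scalar $\sigma$ measures progress, and $w\in\R^d\times\R^d$ consists of two \emph{registers}. Descent increases $\sigma$ when $w$ is near a hidden path. Elsewhere it decreases $\sigma$ or moves $w$ toward the path. The path lies in nested wells, each thin in one register and long in the other. The long direction leaves room to hide the next well, and nesting lets us reuse the same two registers at every scale.

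Fix $d\ge1000$, $\varepsilon\in(0,10^{-7}]$, a sufficiently large absolute constant $\lambda_0$, and $T\ge\lambda_0^{100}$. The number $T$ will be proportional to $\kappa$.

\subsection{Modules and Stages}
A \emph{module} is an interval $[-s,-s+\Lambda]\subset[-T,0]$ of the $\sigma$-axis, with parameters
\[
g=s/T,\quad \lambda=(\Lambda/g)^{1/100},\quad \delta=\Lambda\lambda^{-5},\quad R=\Lambda\lambda^{-10},\quad \hat r=\Lambda\lambda^{-12},\quad r=\Lambda\lambda^{-13}.
\]
It is a \emph{spine} module if $s=\Lambda$, in which case $\lambda^{100}=T$. Otherwise it is \emph{regular}. We start from $[-T,0]$ and subdivide recursively.

A regular module with $\lambda\le\lambda_0$ is not divided. It consists of one \emph{stage}, called a \emph{leaf}. A spine module with $\Lambda\le\sqrt\varepsilon$ is not divided either, and consists of the \emph{terminal} stage. For any other module, let $m$ be the even integer in $[\lambda^4,\lambda^4+2)$, and divide the interval from left to right into
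\[
\text{room }0,\ \M_0,\ \text{exit }0,\ \ \text{room }1,\ \M_1,\ \text{exit }1,\ \dots,\ \text{exit }m-1,\ \ \text{room }m .
\]
A spine module has one more piece $\M_m$ at its right end. Consecutive pieces are separated by \emph{junctions}. Rooms, exits, and junctions have length $\delta$. The \emph{child modules} $\M_i$ have a common length $\Lambda'$, chosen to fill the interval. Rooms and exits are the stages that \emph{belong} to the module, and room $i$ \emph{holds} $\M_i$. A module \emph{contains} its own stages and those of all modules nested in it.

Add a \emph{root} stage, which holds $[-T,0]$. With the value of $\delta$ for that module, the root occupies $(-\infty,-T-\delta]$ and is followed by the junction $[-T-\delta,-T]$. Extend the interval of the terminal stage to $+\infty$. Number the stages $k=0,\dots,S$ from left to right. The axis is now divided as $M_0,J_0,M_1,\dots,J_{S-1},M_S$, where $M_k$ is the interval of stage $k$ and $J_k$ is a junction. Put $J_{-1}=J_S=\emptyset$.

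The stages form a tree. The parent of exit $i$ is room $i$. The parent of any other stage $k\ge1$ is the stage that holds the module to which $k$ belongs. A passage from $k$ to $k+1$ has one of three types:
\begin{itemize}
\item[(a)] from the root or a room to its first child;
\item[(b)] from the last stage of a regular module to an exit, which is its sibling;
\item[(c)] from exit $i$ to room $i+1$, which is a sibling of its parent.
\end{itemize}
Let $g_k,\lambda_k,R_k,\hat r_k,r_k$ be the parameters of the module to which $k$ belongs, with two conventions. The root takes those of $[-T,0]$. Exit $i$ takes $r_k$ and $\hat r_k$ from $\M_i$.

Let $\mathcal L$ be the set of leaves $\ell$ with $M_\ell\cup J_\ell\subset(-\infty,-7\sqrt\varepsilon\,T)$.

\begin{lemma}\label{lem:scales}
The subdivision is finite and has the following properties.
\begin{itemize}
\item[(i)] Regular modules have $s\ge2\Lambda$. If primes mark the parameters of a child module, then
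\[
\frac{\Lambda}{2\lambda^4}\le\Lambda'\le\frac{\Lambda}{\lambda^4},\quad \lambda^{0.95}\le\lambda'\le\lambda,\quad \delta'\le\delta\le\frac{\Lambda'}{20},\quad R'\le\frac{r}{\sqrt\lambda},\quad (r')^2\ge g\Lambda .
\]
\item[(ii)] A module contains at most $\lambda^{200}$ stages, not counting those contained in a spine child.
\item[(iii)] $|\mathcal L|\ge cT\ln(1/\varepsilon)$.
\end{itemize}
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:hard}.\qed

\medskip
In particular, every module has $\lambda\ge\lambda_0^{0.95}$, so we may treat each $\lambda$ as large.

\subsection{The Hidden Path}
For each module, fix $\lceil\lambda^d\rceil$ points in the ball of radius $R$ in $\R^d$, at mutual distances at least $R/\lambda$. They exist by volume comparison. A \emph{label} of the module is a uniformly random one of these points, placed in a specified register. All labels are independent, and $v$ denotes their collection.

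Stage $k$ moves a point from $y_k$ to $y_{k+1}$ in $\R^{2d}$, starting with $y_0=y_1=0$. Each stage $k\ge1$ has a center $o_k$, one \emph{thin} register, and one \emph{long} register. Each module has an origin $o$ and a \emph{primary} register. For $[-T,0]$ these are $0$ and the first register. The recursion is as follows.
\begin{itemize}
\item A leaf has center $o$ and is long in the primary register. It draws a label $u$ in that register and moves from $o$ to $o+u$. The terminal stage has the same shape but draws nothing and does not move.
\item Room $i$ is thin in the primary register if $i$ is even, and in the other register if $i$ is odd. It has a label $u_i$ in its thin register, except that $u_0=0$. Its center is $o+u_i$, and it moves from the current point to this center.
\item The child $\M_i$ has origin $o+u_i$, and its primary register is the thin register of room $i$. If $\M_i$ is regular, its path ends at $o+u_i+z_i$. Here $z_i$ is the last label drawn in $\M_i$. It lies in the primary register of $\M_i$.
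\item Exit $i$ has center $o+u_i+z_i$ and the same thin register as room $i$. It draws $u_{i+1}$ and moves from its center by $u_{i+1}$.
\end{itemize}
Let $\bar r_k=16R_k$ for rooms and $\bar r_k=2R_k$ for other stages. For $k\ge1$, define the boxes
\[
Q_k(\alpha)=\{w:\ |(w-o_k)_{\rm thin}|\le\alpha r_k,\ \ |(w-o_k)_{\rm long}|\le\alpha\bar r_k\}.
\]
The \emph{address} $A_k(v)$ lists the labels of all rooms among $k$ and its ancestors, together with $z_i$ if $k$ is exit $i$. It determines $o_k$ and involves only labels drawn before stage $k$. The \emph{displacement} $y_{k+1}-y_k$ involves only labels drawn up to stage $k$, and it has at most $\lambda_k^{3d}$ possible values. The address and the displacement determine both $y_k$ and $y_{k+1}$.

\begin{lemma}\label{lem:path}
\begin{itemize}
\item[(i)] For $k\ge1$ we have $y_k,y_{k+1}\in Q_k(1/2)$, and $Q_k(4)\subset Q_{k'}(1/2)$ for each ancestor $k'\ge1$ of $k$. Also $Q_k(4)\subset\{|w|\le100R_0\}$ and $|y_k|\le3R_0$.
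\item[(ii)] Different addresses of one stage $k$ give disjoint boxes $Q_k(4)$, even after both radii are increased by $2\hat r_k$.
\item[(iii)] Let $\ell$ be a leaf, and obtain $v'$ from $v$ by independently redrawing all labels drawn at stages $\ge\ell$. For every $k>\ell$ and every address $A$,
\begin{equation}\label{eq:spread}
\Pb\bigl(A_k(v')=A\mid v\bigr)\le 2^{-d}(k-\ell)^{-2}.
\end{equation}
\end{itemize}
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:hard}.\qed

\subsection{A PL Function along the Path}
Let $y(\sigma)$ move from $y_k$ to $y_{k+1}$ by a ramp on $M_k$, and keep it constant on junctions, on $M_0$, and on $M_S$. Define functions $\chi_k(\sigma)$ and $\tilde\chi_k(\sigma)$ that equal $1$ on $M_k$ and vanish outside $J_{k-1}\cup M_k\cup J_k$, by cutting each junction $J_k$ into thirds:
\begin{itemize}
\item on the first third, $\tilde\chi_{k+1}$ ramps up;
\item on the second third, $\chi_k$ ramps down and $\chi_{k+1}=1-\chi_k$;
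\item on the last third, $\tilde\chi_k$ ramps down.
\end{itemize}
They are otherwise constant, so $\sum_k\chi_k=1$. Stage $k$ is \emph{active} at $\sigma$ if $\sigma\in\operatorname{supp}\chi_k$, and then $\tilde\chi_k(\sigma)=1$.

For $k\ge1$, set
\[
\varphi_k(w)=\theta\bigl(|(w-o_k)_{\rm thin}|/r_k\bigr)\,\theta\bigl(|(w-o_k)_{\rm long}|/\bar r_k\bigr),
\]
and define $\tilde\varphi_k$ in the same way with both radii doubled. For the root, set $\varphi_0=1$ and $\tilde\varphi_0(w)=\theta(|w|/(200R_0))$.

If stage $k$ holds a module with parameters $s,\Lambda,g$, its \emph{floor} is
\[
P_k(\sigma)=3g\int_{-s-\Lambda}^{\sigma}\theta(\sigma'/s)\,d\sigma' .
\]
Let $0=k_0,k_1,\dots,k_e=k$ be the chain from the root to $k$, and define
\begin{align*}
\Phi_k(\sigma,w)&=\sum_{i<e}\bigl(\varphi_{k_i}(w)-\varphi_{k_{i+1}}(w)\bigr)P_{k_i}(\sigma),\\
G_k(\sigma,w)&=g_k\,\tilde\varphi_k(w)\Bigl(1000R_k-\sqrt{g_k^2+|w-y(\sigma)|^2}\Bigr),\\
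U(w)&=\bigl(1-\theta(|w|/(100R_0))\bigr)\,|w|^2/R_0 .
\end{align*}
The term $\Phi_k$ penalizes being outside the current wells, $-G_k$ guides $w$ toward the path, and $U$ confines $w$. Put
\begin{equation}\label{eq:F}
F=\frac{\sigma^2}{2T}+U+\Phi-G,\qquad \Phi=\sum_k\chi_k\Phi_k,\qquad G=\sum_k\tilde\chi_kG_k .
\end{equation}

\begin{proposition}\label{prop:F}
For every $v$, the function $F$ is $C^\infty$ and has minimum $F^*=F(0,y_S)$. It satisfies
\[
F-F^*\le CT|\nabla F|^2,\qquad F(-2T,0)-F^*\le3T .
\]
If $F(\sigma,w)-F^*\le3\varepsilon T$, then $w\in Q_k(2)$ for a stage $k$ later than every leaf in $\mathcal L$.
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:hard}.\qed

\subsection{Distribution among the Agents}
A \emph{cell} $\omega=(k,A)$ consists of a stage $k\ge1$ and one of its possible addresses. For each stage, take a finite field $\F_k$ of size $q_k\in[\lambda_k^{3d},2\lambda_k^{3d}]$, and identify the possible displacements with distinct elements of $\F_k$. Let $\Sigma_k=\mathbb Z_3\times\F_k^{204}\times\F_k$. Consider a pair of symbols $a=(a^0,a^1,a^2)$ and $b=(b^0,b^1,b^2)$ in $\Sigma_k$. The pair is \emph{blank} if the tags $a^0$ and $b^0$ differ. Otherwise it has \emph{value}
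\[
\langle a^1,b^1\rangle+a^2+b^2\in\F_k .
\]
Two tables $\mathbf a=(a_\omega)$ and $\mathbf b=(b_\omega)$ \emph{encode} $v$ if, for each $k$, the pair at $(k,A_k(v))$ has the displacement of stage $k$ as its value, and all other pairs are blank.

\begin{proposition}\label{prop:embed}
There are an integer $n'\le6000d$ and, for each pair of tables, a $C^\infty$ function
\begin{equation}\label{eq:split}
L(X,X')=H(X,X')+L^{\mathbf a}(X)+L^{\mathbf b}(X'),\qquad X,X'\in\R^{n'},
\end{equation}
with the following properties. The function $H$ does not depend on the tables, $L^{\mathbf a}$ depends only on $\mathbf a$, and $L^{\mathbf b}$ depends only on $\mathbf b$. The vector $X$ has $\xi$ among its coordinates. There are an absolute constant $C_L$ and a point $(X_0,X_0)$, independent of the tables, such that whenever the tables encode $v$,
\begin{gather*}
|\nabla^2L|\le C_L,\qquad \min L=F^*,\qquad L(X_0,X_0)-F^*\le3T,\\
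F(\xi)-F^*\le L-F^*\le\tfrac12C_LT|\nabla L|^2 .
\end{gather*}
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:hard}.\qed

\section{Data-Rate Analysis}\label{sec:rate}

\subsection{The Cost of Finding a Late Stage}
Draw $v$, and then draw uniformly random tables that encode it. Alice receives $\mathbf a$ and Bob receives $\mathbf b$. Consider a deterministic protocol between them, with finitely many rounds and transcript $\Pi$.

\begin{proposition}\label{prop:info}
Suppose that $\Pi$ determines at most one guessed address for each stage. If, with probability at least $2/3$, the guess is correct for some stage later than every leaf in $\mathcal L$, then $\Ent(\Pi)\ge c\,d\,|\mathcal L|$.
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:rate}.\qed

\medskip
The proof inserts a second continuation of the path after one leaf. The protocol must either notice the insertion or read that leaf to tell the two continuations apart. Both options have an information cost. Because the bound in~\eqref{eq:spread} is summable, these costs can be added over the leaves with no loss depending on $T$ or $\varepsilon$.

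\subsection{Bit Complexity and Optimal Exponential Rate}

\begin{theorem}\label{thm:bits}
There are absolute constants $n_0,\kappa_0,c_*>0$ such that, under Assumption~\ref{as:blocks}, for all $n\ge n_0$, $\kappa\ge\kappa_0$, and $\varepsilon\in(0,10^{-7}]$,
\[
c_*\,n\kappa\ln(1/\varepsilon)\ \le\ B^*(\varepsilon)\ \le\ 34\,n\kappa\lceil\log_2(1/\varepsilon)\rceil .
\]
\end{theorem}

\begin{proof}
For the upper bound, stop Algorithm~\ref{alg} after $\lceil\log_2(1/\varepsilon)\rceil$ phases and apply Proposition~\ref{prop:upper}.

For the lower bound, split the agents into two groups that each own at least $n/3$ variables. If one agent owns that many, take it as the first group. Otherwise, add agents to the first group until it does. Put $d=\lfloor n/18000\rfloor$ and $T=\kappa/C_L^2$. Assign $X$ to the first group and $X'$ to the second, and add to~\eqref{eq:split} half the square of each unused variable. We may assume that $C_L\ge1$, so Proposition~\ref{prop:embed} remains valid.

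Translate the initial point to $0$, multiply the function by $\Delta/(3T)$, and rescale space so that its Hessian bound becomes $K$. The PL constant is then at least $K/(C_L^2T)=\beta$. Thus the resulting function lies in $\mathcal F$.

By~\eqref{eq:split}, the gradient blocks of the first group depend only on $\mathbf a$, and those of the second group depend only on $\mathbf b$. Alice and Bob can therefore simulate any protocol that solves Problem~\ref{prob} with $B$ bits. Fix its randomness so that it succeeds with probability at least $2/3$ over the tables.

On success, Alice's final point satisfies $F(\sigma,w)-F^*\le3\varepsilon T$ in the original coordinates. By Proposition~\ref{prop:F}, $w\in Q_k(2)$ for a stage $k$ later than $\mathcal L$, and in particular $|w|\le T$. Every $r_k$ is at least $g_S\ge\sqrt\varepsilon/T^2$. Alice appends to the transcript the point nearest to $w$ in a fixed $(\sqrt\varepsilon/T^2)$-net of the ball of radius $T$. This adds at most $Cd\ln(T/\varepsilon)$ to its entropy, and on success the appended point lies in $Q_k(4)$. By Lemma~\ref{lem:path}(ii), this point determines at most one address for each stage. Proposition~\ref{prop:info} and Lemma~\ref{lem:scales}(iii) give
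\[
B\ln2+Cd\ln(T/\varepsilon)\ge c\,dT\ln(1/\varepsilon).
\]
For $\kappa_0$ large enough, the second term on the left is at most half of the right side.
\end{proof}

Say that a protocol has \emph{bit rate} $\mathcal R$ and \emph{convergence rate} $\rho$ if there are finite constants $B_0$ and $M$ with the following property. For every $t\ge0$, the protocol uses at most $B_0+\mathcal Rt$ bits by time $t$, and
\[
\Pb\bigl(L(x(t))-L^*\le M\Delta e^{-\rho t}\bigr)\ge2/3\qquad\text{for all }L\in\mathcal F .
\]
The constants $B_0$ and $M$ may depend on the protocol and on all problem parameters, but not on $L$. Let $\rho^*(\mathcal R)$ be the supremum of the convergence rates attainable at bit rate $\mathcal R$.

\begin{theorem}[Data-rate theorem]\label{thm:rate}
Under Assumption~\ref{as:blocks}, for all $n\ge n_0$, $\kappa\ge\kappa_0$, and $\mathcal R>0$,
\[
\frac{\mathcal R}{111\,n\kappa}\ \le\ \rho^*(\mathcal R)\ \le\ \frac{\mathcal R}{c_*\,n\kappa}.
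\]
Algorithm~\ref{alg} with $\tau_{\max}=17n/(2\mathcal R)$ attains the left side.
\end{theorem}

\begin{proof}
A phase of Algorithm~\ref{alg} lasts between $4\kappa\tau_{\max}$ and $9\kappa\tau_{\max}$. By Proposition~\ref{prop:upper}, the algorithm has bit rate $17n/(2\tau_{\max})$ and convergence rate $(\ln2)/(9\kappa\tau_{\max})$. This gives the left inequality. For the right inequality, stop a protocol with $\rho>0$ at a large time $t$, and apply Theorem~\ref{thm:bits} with $\varepsilon=Me^{-\rho t}$. We get $B_0+\mathcal Rt\ge c_*n\kappa(\rho t-\ln M)$. Divide by $t$ and let $t\to\infty$.
\end{proof}

Since $L(x)-L^*\le\frac K2\operatorname{dist}(x,\arg\min L)^2$, the same limit applies to exponential bounds on the distance to the minimizers, as studied in~\cite{source}. The theorem concerns bounds that are uniform over $\mathcal F$. The hard objective depends on the horizon, and an individual objective may be easier.

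\subsection{Stationary Points}

\begin{corollary}\label{cor:stat}
Let Assumption~\ref{as:blocks} hold, and let $n\ge n_0$ and $K\Delta/\nu^2\ge10^7\kappa_0$. Consider all $C^2$ functions with a $K$-Lipschitz gradient and $L(0)-\inf L\le\Delta$. Reaching $|\nabla L(x)|\le\nu$ with probability at least $2/3$ on this class takes $\Theta(nK\Delta/\nu^2)$ bits.
\end{corollary}

\begin{proof}
Take $\varepsilon=10^{-7}$ and $\beta=\nu^2/(2\varepsilon\Delta)$. On $\mathcal F$, the bound $|\nabla L(x)|\le\nu$ implies $L(x)-L^*\le\varepsilon\Delta$, so Theorem~\ref{thm:bits} gives the lower bound.

For the upper bound, run Algorithm~\ref{alg} with the fixed resolution $h=\nu/(2\sqrt n)$. Stop at the first event with $|u|\le\nu/2$, where $|\nabla L(x)|\le\nu$. As in Proposition~\ref{prop:upper}, the values $|u|^2$ sum to at most $4K\Delta$. Hence there are at most $1+16K\Delta/\nu^2$ events, and they use $O(nK\Delta/\nu^2)$ bits.
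\end{proof}

\section{Conclusion}\label{sec:concl}
When the dimension and the condition number exceed absolute constants and no agent owns more than two thirds of the variables, uniform exponential convergence at rate $\rho$ on smooth PL objectives requires a bit rate of order $n\kappa\rho$. Quantized update-and-hold meets this requirement. Additional computation between broadcasts can therefore improve its worst-case guarantee by only a constant factor. We have not determined the smallest valid $n_0$, nor the least number of events when each event may carry many more than $n$ bits.

\appendix
\section{Appendix}

\subsection{Section~\ref{sec:hard} Proofs}\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
(i) Rooms, exits, and junctions occupy at most $(5m+2)\delta\le6\Lambda/\lambda$. This gives the bounds on $\Lambda'$. A regular child of a spine module lies to the left of $\M_m$, so $s'\ge2\Lambda'$. Children of regular modules inherit this inequality.

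Since $g'\le g$, we have $(\lambda')^{100}\ge\lambda^{96}/2\ge\lambda^{95}$. Every module has $\lambda^{100}\le T$, with equality for spine modules. For a regular parent, $g'\ge g/2$, so $(\lambda')^{100}\le2\lambda^{96}$ and $\lambda'\le\lambda/2$. Thus $\lambda'\le\lambda$, and the recursion ends. Finally,
\[
R'\le\Lambda\lambda^{-13.5},\qquad \delta'\le\Lambda\lambda^{-8.75},\qquad r'\ge\Lambda\lambda^{-17}/2,\qquad g=\Lambda\lambda^{-100},
\]
which give the remaining inequalities.

(ii) Each counted stage $k$ has $|M_k|\ge g_k\ge g/(2\lambda^4)$. Hence there are at most $2\lambda^{104}$ of them.

(iii) Follow a uniformly random point of a regular module through the subdivision. At a divided module it misses all children with probability at most $6/\lambda$. Along a nested sequence of divided regular modules, these bounds sum to at most $12/\lambda_0\le1/2$. Leaves therefore cover at least half of the module. Each has length at most $\lambda_0^{100}g$, so the module contains at least $cT\Lambda/s$ leaves.

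List the regular children of all spine modules from left to right, with parameters $s_i,\Lambda_i$. By (i),
\[
s_i-s_{i+1}\le2\Lambda_i,\qquad s_{i+1}\ge s_i/3,\qquad\text{so}\qquad \ln(s_i/s_{i+1})\le6\Lambda_i/s_i .
\]
The first $s_i$ is at least $T/2$, and the last is at most $3\sqrt\varepsilon$. If $s_{i+1}>7\sqrt\varepsilon\,T$, all leaves of the $i$th module lie in $\mathcal L$. Summing over those $i$ gives $|\mathcal L|\ge cT\ln(1/(42\sqrt\varepsilon))$. For $\varepsilon\le10^{-7}$, this logarithm is at least $\frac14\ln(1/\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
(i) Each move takes place in the long register and starts or ends at the center. Its length is at most $2R_k$ for a room and at most $R_k$ otherwise. By induction, all boxes $Q_k(4)$ of a module lie within $100R$ of its origin, and its path lies within $3R$. For a child module, $100R'\le r/2$, which gives the nesting. For exit $i$, we use $|z_i|+4r'\le r/2$ in the thin register and $4\cdot2R=16R/2$ in the long register.

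(ii) Consider the outermost label at which two addresses differ. It belongs to a room $k'$ that equals $k$ or is an ancestor of $k$, or it is the label $z_i$ of the exit $k'=k$. The two centers of $k'$ differ by at least $\lambda\hat r_{k'}$ in the thin register, where $\lambda$ is the parameter of the module of that label. The enlarged boxes of $k'$ are therefore disjoint. They contain the enlarged boxes of $k$.

(iii) Take the smallest module containing both $\ell$ and $k$. The leaf $\ell$ lies in a regular child $\M_i$. There are three possibilities.
\begin{itemize}
\item If $k$ is exit $i$, its address includes the redrawn label $z_i$. Also $k-\ell\le\lambda^{200}$, with $\lambda$ the parameter of $\M_i$.
\item If $k$ is a room $i'>i$ or one of its descendants, and is not in a spine child, its address includes the redrawn label $u_{i'}$. Also $k-\ell\le\lambda^{200}$, with $\lambda$ the parameter of the common module.
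\item If $k$ lies in $e\ge1$ successively nested spine children, its address includes $e$ redrawn labels of spine modules. Also $k-\ell\le(e+1)\lambda^{200}$, with $\lambda=T^{1/100}$.
\end{itemize}
In each case there is an $e\ge1$ for which the probability is at most $\lambda^{-de}$ and $k-\ell\le2e\lambda^{200}$. Now use $\lambda^{de/2}\ge2^d$ and $\lambda^{de/2}\ge\lambda^{500e}\ge(2e\lambda^{200})^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:F}]
Smoothness follows from the definitions. We first record three sets of estimates.

\emph{Floors.} A floor with parameters $s,\Lambda,g$ is used only for $\sigma\ge-s-\Lambda\ge-2s$. On that range,
\begin{equation}\label{eq:floor}
0\le P_k\le12Tg^2,\qquad P_k'\ge0,\qquad \frac\sigma T+P_k'\ge\max\Bigl\{g,\frac{|\sigma|}{2T}\Bigr\}.
\end{equation}
Floors decrease along a chain from the root, since both the integrand and the interval of integration decrease. The weights $\varphi_{k_i}-\varphi_{k_{i+1}}$ are nonnegative by Lemma~\ref{lem:path}(i).

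\emph{Guiding terms.} On $\operatorname{supp}\tilde\chi_k$, we have $0\le G_k\le1000g_kR_k$. The interval $M_k$ and its adjacent junctions have length at least $\lambda_k^5R_k$, so $|\partial_\sigma(\tilde\chi_kG_k)|\le Cg_k\lambda_k^{-5}$. On this support, outside $M_S$, Lemma~\ref{lem:scales}(i) gives $|\sigma|\ge Tg_k/(2\lambda_k^4)$. Also $R_k\le Tg_k\lambda_k^{-10}$, and at most two guiding terms are present at once. Hence
\begin{equation}\label{eq:guide}
0\le G\le\frac{\sigma^2}{4T},\qquad |\partial_\sigma G|\le\frac{|\sigma|}{4T}\qquad(\sigma\notin M_S).
\end{equation}
On $M_0$ and $M_S$, the function $G$ does not depend on $\sigma$.

\emph{Radial derivatives.} For $w\ne y(\sigma)$, let $\partial$ denote differentiation in $w$ along the unit vector pointing away from $y(\sigma)$. If $y(\sigma)\in Q_k(1/2)$, convexity of norms shows that each factor of $\varphi_k$ and of $\tilde\varphi_k$ is nonincreasing in this direction. Moreover, when the argument of a factor of $\varphi_k$ lies in $[1,2]$, that argument has derivative at least $1/(2|w-y(\sigma)|)$. With~\eqref{eq:theta}, this gives
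\begin{equation}\label{eq:rim}
-\partial\varphi_k\ge c(1-\varphi_k)/R_k\quad\text{wherever }\varphi_k\ge1/2 .
\end{equation}
Summation by parts and the ordering of the floors give $\partial\Phi\ge0$. We also have $-\partial(\tilde\chi_kG_k)\ge0$ for each $k$, and $\partial U\ge0$. Thus no cancellation occurs in $\partial F$. For $|w|\ge200R_0$, we have $\partial U\ge|w|/R_0$.

\medskip\noindent\emph{The minimum and the sublevel sets.}
Put $F^*=F(0,y_S)=-g_S(1000R_S-g_S)$, so that $-Tg_S^2\le F^*\le0$. On $M_S$ we have $0\le G\le-F^*$. Together with~\eqref{eq:guide}, this gives
\begin{equation}\label{eq:sandwich}
\frac{\sigma^2}{4T}+\Phi\ \le\ F-F^*\ \le\ \frac{\sigma^2}{2T}+U+\Phi+Tg_S^2 .
\end{equation}
Thus $F^*$ is the minimum, and the bound at $(-2T,0)$ follows.

Suppose that $F-F^*\le3\varepsilon T$. Some active stage $k'$ then has $\sigma^2/(4T)+\Phi_{k'}\le3\varepsilon T$. Let $k$ be the deepest member of its chain with $\varphi_k(w)>0$. If $k=k'$, then $k$ is active at $\sigma\ge-4\sqrt\varepsilon\,T$. Otherwise $\Phi_{k'}\ge P_k$. Let $-s$ be the left endpoint of the module held by $k$. Considering $|\sigma|\ge s/2$ and $|\sigma|<s/2$ separately gives $\sigma^2/(4T)+P_k\ge s^2/(16T)$, so $s\le7\sqrt\varepsilon\,T$. In both cases $M_k\cup J_k$ meets $[-7\sqrt\varepsilon\,T,\infty)$. Hence $k$ is later than $\mathcal L$, and $w\in Q_k(2)$.

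\medskip\noindent\emph{The PL inequality.}
Note that $g_S$ is the smallest value of $g$ over all modules, and that $Tg_S\le|\sigma|$ outside $M_S$.

\emph{Case 1: $|w-y(\sigma)|\le g_k$ for an active $k$.}
By Lemma~\ref{lem:scales}(i), $g_k\le r_{k'}/4$ for every active $k'$. Hence $\Phi$ and $U$ vanish nearby. Outside $M_S$, we have $|\partial_\sigma F|\ge|\sigma|/(2T)$ and $F-F^*\le2\sigma^2/T$. On $M_S$, near this point,
\[
F-F^*=\frac{\sigma^2}{2T}+g_S\Bigl(\sqrt{g_S^2+|w-y_S|^2}-g_S\Bigr).
\]
The second term is at most $|w-y_S|^2/2$, and its gradient has norm at least $|w-y_S|/\sqrt2$. This proves the claim in Case~1.

\emph{Case 2: Case 1 fails, and there is an active $k$ with $k=0$ or $w\in Q_k(2)$.}
The term $G_k$ gives $\partial F\ge g_k/\sqrt2$. If $k=0$ and $|w|\ge200R_0$, the same bound comes from $U$.

We next show that $\Phi\le12Tg_k^2$. This is immediate for $k=0$. Otherwise, let $k'$ hold the module to which $k$ belongs. Then $\varphi_{k'}(w)=1$, and every active stage is $k'$ or a descendant of $k'$. Hence $\Phi\le P_{k'}\le12Tg_k^2$.

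Finally, either $|\sigma|\le2Tg_k$, or $\sigma\in M_0$, or $\sigma>0$. In the last two situations, $|\partial_\sigma F|\ge|\sigma|/T$. Every term on the right of~\eqref{eq:sandwich}, other than $U$, is therefore at most $CT|\nabla F|^2$.

\emph{Case 3: the root is not active, and $w\notin Q_k(2)$ for every active $k$.}
Let $k$ be the first active stage, and let $i^-$ denote the parent of a stage $i$. Inspection of passages (a)--(c) shows that, locally,
\[
\Phi=P_0-\sum_i\hat\varphi_i\,(P_{i^-}-P_i),
\]
where $i$ ranges over the proper ancestors of $k$ other than the root. Here $\hat\varphi_i=\varphi_i$, except that $\hat\varphi_{k^-}=\chi_k\varphi_{k^-}$ on a junction $J_k$ of type (c). In particular, $\partial_\sigma\hat\varphi_i\le0$.

If all $\hat\varphi_i$ vanish at the point, then so do their gradients. By~\eqref{eq:floor} and~\eqref{eq:guide}, $\partial_\sigma F\ge\frac12\max\{1,|\sigma|/(2T)\}$, while $\Phi\le12T$.

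Otherwise, take the deepest $i$ with $\hat\varphi:=\hat\varphi_i>0$. Let $g'\le g$ be the parameters of the modules held by $i$ and $i^-$, and put $V=P_{i^-}-P_i\ge0$. Then $\Phi=P_i+(1-\hat\varphi)V$, and
\[
\partial_\sigma F\ge\tfrac12\max\Bigl\{\hat\varphi g'+(1-\hat\varphi)g,\ \frac{|\sigma|}{2T}\Bigr\}-V\partial_\sigma\hat\varphi,\qquad
\partial F\ge-V\partial\hat\varphi .
\]
If $\hat\varphi\le1/2$, then $|\nabla F|\ge g/4$ and $\Phi\le12Tg^2$. Suppose that $\hat\varphi>1/2$. In the module to which $i$ belongs, $R\le\delta\le\Lambda'\le Tg'$. Hence~\eqref{eq:theta} and~\eqref{eq:rim} give
\[
-\partial_\sigma\hat\varphi-\partial\hat\varphi\ge c(1-\hat\varphi)/(Tg').
\]
It follows that $\Phi\le12T(g')^2+CTg'|\nabla F|$, while $|\nabla F|\ge g'/2$. Again every term on the right of~\eqref{eq:sandwich}, other than $U$, is at most $CT|\nabla F|^2$.

It remains to bound $U$. If $U>0$, then $w$ is outside all boxes, and Cases 2 and 3 give $|\nabla F|\ge1/2$. If $|w|\le200R_0$, then $U\le CR_0\le CT$. Otherwise $U=|w|^2/R_0\le R_0(\partial U)^2\le T|\nabla F|^2$.
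\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
We write $F$ as a sum of terms, each determined by one pair of table entries. We then add variables through which the two groups report the entries needed at the current point.

\medskip\noindent\emph{Step 1: local terms.}
Let $k^-$ be the parent of $k$, and let $k^+$ be its last descendant, or $k$ itself if it has none. The \emph{lifetime} of $k$ runs from the start of $J_{k-1}$ to the end of $J_{k^+}$, or to $+\infty$ if $k^+=S$. Let $\bar\chi_k$ be the sum of $\chi_i$ over $k$ and its descendants. Summation by parts in~\eqref{eq:F} gives $F=F_0-\sum_{k\ge1}f_k$, where
\begin{align*}
F_0&=\frac{\sigma^2}{2T}+U+(1-\chi_0)P_0-\tilde\chi_0G_0,\\
f_k&=\bigl[\bar\chi_kP_{k^-}-(\bar\chi_k-\chi_k)P_k\bigr]\varphi_k+\tilde\chi_kG_k .
\end{align*}
The term with $P_k$ is absent if $k$ has no children. The function $F_0$ is independent of $v$ and has $|\nabla^2F_0|\le C$. The function $f_k$ depends only on the address and displacement of stage $k$. It is supported in the lifetime times $Q_k(4)$.

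For a cell $\omega=(k,A)$, let $f_\omega(\xi;a,b)$ be $f_k$ formed with address $A$ and with the value of $(a,b)$ as displacement. Set it to zero if the pair is blank or its value is not a possible displacement.

Let $g,\Lambda,\delta$ be the parameters of the module to which $k$ belongs. During the lifetime, the floors in $f_k$ are at most $Cg\Lambda$, with first derivative at most $3g$ and second derivative at most $C$ in absolute value. The guiding term is at most $Cg\Lambda$, and its square-root part $g\sqrt{g^2+|w-y(\sigma)|^2}$ has gradient at most $Cg$ and Hessian at most $C$. All ramps involved have length at least $\delta/3\ge r_k$. Since $r_k^2\ge g\Lambda\ge g^2$, the product rule gives
\begin{equation}\label{eq:local}
|f_\omega|\le Cr_k^2,\qquad|\nabla f_\omega|\le Cr_k,\qquad|\nabla^2f_\omega|\le C .
\end{equation}

At any $\xi$, only a bounded number of cells can have $\nabla^2f_\omega\ne0$. To see this, let $\sigma\in M_k\cup J_k$. Only $k$, $k+1$, and the ancestors of $k$ contribute, each through at most one cell. For an ancestor $i\ne k^-$, the term is zero or $(P_{i^-}-P_i)\varphi_i$. By nesting, at most one of these $\varphi_i$ is not locally constant. A floor has a nonzero second derivative only for $s<\sigma<2s$. For $\sigma>0$, only floors of spine modules occur, and for these the intervals $(s,2s)$ are disjoint.

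\medskip\noindent\emph{Step 2: four families of nested cutoffs.}
The product of the lifetime and $Q_k(4)$ has three factors: an interval and two balls. Let $\psi_\omega(\xi)$ be a product of three cutoffs, equal to $1$ when the factors are enlarged by $\hat r_k$, and supported in their enlargements by $2\hat r_k$. We can take $|\nabla\psi_\omega|\le C/\hat r_k$ and $|\nabla^2\psi_\omega|\le C/\hat r_k^2$.

Give the stages four colors: even rooms, odd rooms, exits, and all remaining nonroot stages. We claim that two cells of one color either have disjoint supports, or one is the ancestor cell specified by the address of the other. In the latter case, the ancestor's cutoff equals $1$ near the descendant's support.

For equal stages and for ancestors, the claim follows from Lemma~\ref{lem:path}. Suppose that $k<k'$ and that $k$ is not an ancestor of $k'$. If $k'=k^++1$, their colors differ, by (b) and (c). Otherwise both $M_{k^++1}$ and $M_{k'-1}$ lie between the two lifetimes. By (a)--(c) and Lemma~\ref{lem:scales}(i), these intervals are longer than $4\hat r_k$ and $4\hat r_{k'}$, respectively. This proves the claim.

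Only rooms have descendants of their own color. If $k'$ is such a descendant of $k$, then
\begin{equation}\label{eq:sep}
\hat r_{k'}\le r_k/\sqrt{\lambda_k}.
\end{equation}

\medskip\noindent\emph{Step 3: reports.}
Let $D=1400d$. We have $|\Sigma_k|\le\lambda_k^{700d}$ and $\hat r_k/(10r_k)\ge\sqrt{\lambda_k}$. By volume comparison, there is a code $\enc_k:\Sigma_k\to\R^D$ whose points have norm at most $\hat r_k$ and mutual distances at least $10r_k$.

Fix a color. A \emph{prefix} for stage $k$ is a sum of one codeword from each proper ancestor of that color. Let $\pi_\omega$ be the prefix given by the entries of $\mathbf a$ at the ancestor cells of $\omega$. With $C_1=4+2\max|\theta'|$ and sums over the cells $\omega=(k,A)$ of this color, define
\begin{align*}
p^{\mathbf a}(\xi)&=\sum_\omega\psi_\omega(\xi)\enc_k(a_\omega),\\
e^{\mathbf a}(\xi,p)&=p-\sum_\omega\psi_\omega(\xi)\,\theta\Bigl(\frac{|p-\pi_\omega|}{C_1\hat r_k}\Bigr)\enc_k(a_\omega),\qquad p\in\R^D .
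\end{align*}
On the support of $\psi_\omega$ we have $|p^{\mathbf a}(\xi)-\pi_\omega|\le2\hat r_k$. Therefore $e^{\mathbf a}(\xi,p^{\mathbf a}(\xi))=0$.

At any $(\xi,p)$, the summands whose supports contain that point form a chain. By~\eqref{eq:sep}, all but the deepest are locally constant and sum to its prefix. If the deepest has stage $k$, then $|e^{\mathbf a}|\le C\hat r_k$ and $|\nabla^2e^{\mathbf a}|\le C/\hat r_k$. If there is no such summand, then $e^{\mathbf a}=p$ locally. Consequently,
\begin{equation}\label{eq:res}
|\partial_pe^{\mathbf a}-\mathrm{Id}|\le\tfrac12,\qquad|\nabla e^{\mathbf a}|\le C,\qquad\bigl|\nabla^2|e^{\mathbf a}|^2\bigr|\le C .
\end{equation}
From now on, $p$, $p^{\mathbf a}$, and $e^{\mathbf a}$ denote the concatenations over the four colors. Define $p^{\mathbf b}$ and $e^{\mathbf b}$ in the same way.

\medskip\noindent\emph{Step 4: decoding.}
Let $p_{(k)}$ be the part of $p$ for the color of $k$. Summing over all possible prefixes $\pi$ for $k$, put
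\[
\zeta_{k,a}(p)=\sum_\pi\theta\bigl(|p_{(k)}-\pi-\enc_k(a)|/r_k\bigr).
\]
By~\eqref{eq:sep}, each supporting ball lies within $r_i/2$ of the corresponding center for every ancestor $i$ of the same color. In particular, the balls for a fixed $k$ are disjoint as $\pi$ and $a$ vary. Define the table-independent function
\[
H_0(\xi,p,p')=F_0(\xi)-\sum_{\omega=(k,A)}\ \sum_{a,b\in\Sigma_k}\zeta_{k,a}(p)\,\zeta_{k,b}(p')\,f_\omega(\xi;a,b).
\]
Among the cells of one color that are present at $\xi$, at most one has a decoder that is not locally constant at $p$, and likewise at $p'$. By~\eqref{eq:local}, the Hessian terms that differentiate a decoder therefore have a bounded sum. The other terms have a bounded sum by Step~1. Hence $|\nabla^2H_0|\le C$.

If $\xi$ lies in the support of some $f_\omega$, then $p^{\mathbf a}_{(k)}(\xi)$ is within $r_k/2$ of $\pi_\omega+\enc_k(a_\omega)$. The decoder is locally constant there and selects $a_\omega$. Thus, when the tables encode $v$,
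\begin{equation}\label{eq:section}
H_0=F(\xi),\qquad\nabla H_0=(\nabla F(\xi),0,0)\qquad\text{at }\bigl(\xi,p^{\mathbf a}(\xi),p^{\mathbf b}(\xi)\bigr).
\end{equation}

\medskip\noindent\emph{Step 5: the objective.}
Let $X=(\xi,p)$ and $X'=(\xi',p')$, so that $n'=2d+1+4D\le6000d$. For an absolute constant $\Gamma$, set
\[
e=\bigl(e^{\mathbf a}(\xi,p),\ \xi'-\xi,\ e^{\mathbf b}(\xi',p')\bigr),\qquad L=H_0(\xi,p,p')+\Gamma|e|^2 .
\]
This has the form~\eqref{eq:split}, and its Hessian is bounded.

By~\eqref{eq:res}, the Jacobian of $e$ with respect to $z=(p,\xi',p')$ is block triangular with a bounded inverse. Also, $z$ is within $C|e|$ of $(p^{\mathbf a}(\xi),\xi,p^{\mathbf b}(\xi))$. Taylor's theorem and~\eqref{eq:section} give
\[
|H_0-F(\xi)|\le C|e|^2,\qquad|\nabla H_0-(\nabla F(\xi),0,0)|\le C|e| .
\]
These constants do not depend on $\Gamma$. For a large enough $\Gamma$, it follows that
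\[
|\nabla_zL|\ge|e|,\qquad F(\xi)\le L\le F(\xi)+2\Gamma|e|^2 .
\]
With $\Gamma$ now fixed, $|\nabla F(\xi)|\le|\nabla_\xi L|+C|e|\le C|\nabla L|$. Proposition~\ref{prop:F} then gives $L-F^*\le CT|\nabla L|^2$. Since $L=F$ where $e=0$, we have $\min L=F^*$. Finally, take $X_0$ with $\xi=(-2T,0)$ and $p=0$. All cutoffs $\psi_\omega$ vanish there, so $L(X_0,X_0)=F(-2T,0)$.
\end{proof}

\subsection{Section~\ref{sec:rate} Proofs}\label{app:rate}
We use the following standard fact. If $X$ is independent of $V$ given $W$, then
\begin{equation}\label{eq:mono}
\I(X;\Pi\mid W)\le\I(X;\Pi\mid W,V).
\end{equation}
With the chain rule, it implies that information about conditionally independent variables is superadditive.

The \emph{selector} of a random pair $X=(a,b)$ chooses one side by an independent fair coin and reveals that side and its symbol. We denote it by $\Sel_X$. Given the selector, $a$ and $b$ are independent, and
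\[
2\,\I(X;\Pi\mid\Sel_X)=\I(a;\Pi\mid b)+\I(b;\Pi\mid a).
\]

\begin{lemma}\label{lem:pair}
Let $X$ be a random pair of symbols over a field of size $q$, and let $\Pi$ be any discrete random variable. The selector's coin is independent of $(X,\Pi)$.
\begin{itemize}
\item[(i)] If $X$ is uniform on the blank pairs, then $\I(X;\Pi)\le C_0\,\I(X;\Pi\mid\Sel_X)$ for an absolute constant $C_0$.
\item[(ii)] If $X$ is uniform on the pairs of a given value, then $\I(X;\Pi)\le2\,\I(X;\Pi\mid\Sel_X)+\ln(3q)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The six unequal tag pairs form a cycle, in which an edge changes one tag. Let $\mu$ be a law on this cycle. Obtain $\mu_1$ by redrawing the first tag uniformly among its two permitted values, and obtain $\mu_2$ in the same way from the second tag. Summing differences over the edges gives
\[
\max\mu-\min\mu\le\|\mu-\mu_1\|_1+\|\mu-\mu_2\|_1 .
\]
The relative entropy of $\mu$ from the uniform law is at most its $\chi^2$ divergence, and hence at most $C(\max\mu-\min\mu)^2$. Apply Pinsker's inequality with $\mu$ the posterior given $\Pi$, and average. This yields
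\[
\I(a^0,b^0;\Pi)\le C\bigl[\I(a^0;\Pi\mid b^0)+\I(b^0;\Pi\mid a^0)\bigr].
\]
The other components of $a$ and $b$ are independent of each other and of the tags. By~\eqref{eq:mono}, both $\I(a^0;\Pi\mid b^0)$ and $\I(a;\Pi\mid a^0,b^0)$ are at most $\I(a;\Pi\mid b)$, and the symmetric bounds hold for $b$. The claim follows from
\[
\I(X;\Pi)=\I(a^0,b^0;\Pi)+\I(a;\Pi\mid a^0,b^0)+\I(b;\Pi\mid a,b^0).
\]

(ii) We have $\I(X;\Pi)=\I(a;\Pi\mid b)+\I(b;\Pi)$ and $\I(b;\Pi)\le\I(b;\Pi\mid a)+\I(a;b)$. Here $\I(a;b)=\ln(3q)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
Extend each party's rules arbitrarily to all tables and message histories. The tables that produce a given transcript then form a product set.

Given $v$, independently draw a uniform blank pair $E_\omega$ for each cell, and a uniform pair $Z_k$ of the required value for each stage. The tables are $E$, overwritten by $Z_k$ at $(k,A_k(v))$. Let $\Sel$ collect the selectors of all the $E_\omega$ and $Z_k$, and let $E_k$ collect the blank pairs of stage $k$. Define
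\[
\alpha_k=\I(Z_k;\Pi\mid v,\Sel),\qquad\mu_k=\I(E_k;\Pi\mid v,Z,\Sel,E_1,\dots,E_{k-1}).
\]
Superadditivity and the chain rule give $\sum_k\alpha_k\le\Ent(\Pi)$ and $\sum_k\mu_k\le\Ent(\Pi)$. For $\ell\in\mathcal L$, put
\[
\gamma_\ell=C_0\,2^{-d}\sum_{k>\ell}\frac{\mu_k}{(k-\ell)^2}.
\]
We will show that every $\ell\in\mathcal L$ satisfies
\begin{equation}\label{eq:alt}
\alpha_\ell>\ln q_\ell\qquad\text{or}\qquad\gamma_\ell>1/900 .
\end{equation}
Since $\ln q_\ell\ge d$ and $\sum_{i\ge1}i^{-2}<2$, summing over $\ell$ then gives
\[
|\mathcal L|\le\bigl(d^{-1}+1800\,C_0\,2^{-d}\bigr)\Ent(\Pi),
\]
which proves the proposition.

Suppose that~\eqref{eq:alt} fails for some $\ell$. Draw $v'$ as in Lemma~\ref{lem:path}(iii), and let $\Omega$ consist of the cells $\omega_k=(k,A_k(v'))$ for $k>\ell$. For each $k>\ell$, draw a fresh uniform pair $Z'_k$ whose value is the displacement of stage $k$ under $v'$. Let $\Pb$ denote the original experiment, in which $v'$ and $Z'$ are not used. In a second experiment $\tilde\Pb$, the tables are $E$, overwritten first by $Z'$ on $\Omega$ and then by $Z$ on the original path.

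\medskip\noindent\emph{Step 1: the second continuation is not noticed.}
Let $W$ consist of $v$, $v'$, $Z$, and all selectors in $\Sel$ except those of $E_\Omega$. Apply the chain rule in increasing order of $k$, then~\eqref{eq:mono}, and then Lemma~\ref{lem:pair}(i) conditionally. This gives
\[
\I(E_\Omega;\Pi\mid W)\le C_0\sum_{k>\ell}\I(E_{\omega_k};\Pi\mid v,v',Z,\Sel,E_1,\dots,E_{k-1}).
\]
Given $v$, the labels $v'$ are independent of $(E,Z,\Sel,\Pi)$. By~\eqref{eq:spread}, the $k$th term is therefore at most
\[
\frac{2^{-d}}{(k-\ell)^2}\sum_{\omega\text{ of stage }k}\I(E_\omega;\Pi\mid v,Z,\Sel,E_1,\dots,E_{k-1})\le\frac{2^{-d}\mu_k}{(k-\ell)^2}.
\]
Hence $\I(E_\Omega;\Pi\mid W)\le\gamma_\ell$.

Fix $W$. For any strings of symbols $a,b$ indexed by $\Omega$, let $\mathsf P_{ab}$ be the law of the transcript when $E_\Omega$ is replaced by $(a,b)$. Let $\bar{\mathsf P}$ be the law of the transcript under $\Pb$ given $W$. The two parties' remaining entries are independent given $W$. Thus the probability of each transcript under $\mathsf P_{ab}$ is a function of $a$ times a function of $b$. For the Hellinger distance $\mathsf h$, defined by $\mathsf h^2(P,Q)=1-\sum\sqrt{PQ}$, this gives the cut-and-paste identity
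\[
\mathsf h(\mathsf P_{a'b'},\mathsf P_{ab})=\mathsf h(\mathsf P_{ab'},\mathsf P_{a'b}).
\]

Take $(a',b')=Z'$. At each cell, give $a$ and $b$ the two tags that differ from the common tag of $(a',b')$, in random order. Draw their other components independently and uniformly. Each side of $Z'$ is uniform by itself. Hence each of $(a,b)$, $(a,b')$, and $(a',b)$ has the law of $E_\Omega$ given $W$. The triangle inequality gives
\[
\mathsf h(\mathsf P_{a'b'},\bar{\mathsf P})\le\mathsf h(\mathsf P_{ab},\bar{\mathsf P})+\mathsf h(\mathsf P_{ab'},\bar{\mathsf P})+\mathsf h(\mathsf P_{a'b},\bar{\mathsf P}).
\]
Relative entropy is at least $2\mathsf h^2$, so each term on the right has mean square at most $\gamma_\ell/2$. Total variation distance is at most $\sqrt2\,\mathsf h$. Therefore the laws of $(W,Z',\Pi)$ under $\Pb$ and $\tilde\Pb$ are within $3\sqrt{\gamma_\ell}\le0.1$ in total variation.

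\medskip\noindent\emph{Step 2: the value at the leaf is not read.}
Write $q=q_\ell$. Let $Y$ consist of $v$, $v'$, selectors for $Z'$, and all selectors in $\Sel$ except those of $Z_\ell$ and $E_\Omega$. By~\eqref{eq:mono} and Lemma~\ref{lem:pair}(ii), under $\Pb$,
\begin{equation}\label{eq:leafinfo}
\I(Z_\ell;\Pi\mid Y)\le2\alpha_\ell+\ln(3q)\le4\ln q-\ln2 .
\end{equation}
Fix $Y$, and let $z$ and $z'$ be the displacements at $\ell$ under $v$ and $v'$. Under $\tilde\Pb$, the probability of a transcript $\pi$ given $Z_\ell=(a,b)$ factors as $f_\pi(a)f'_\pi(b)$, with nonnegative factors. Let $\E_z$ average over the pairs of value $z$, and put $m_z(\pi)=\E_z[f_\pi(a)f'_\pi(b)]$. Consider the event
\[
\mathcal B=\{f_\pi(a)f'_\pi(b)>q^{100}m_z(\pi)\},
\]
which is determined by $(Y,Z_\ell,\Pi)$. By Markov's inequality, $\mathcal B$ would have probability at most $q^{-100}$ if $Z_\ell$ were independent of $\Pi$ given $Y$. Data processing and~\eqref{eq:leafinfo} give
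\[
\Pb(\mathcal B)\le\frac{\I(Z_\ell;\Pi\mid Y)+\ln2}{100\ln q}\le0.04 .
\]
By Step~1, $\tilde\Pb(\mathcal B)\le0.14$.

For complex functions $f,f'$ bounded by $1$ in modulus, we have
\begin{equation}\label{eq:disc}
\bigl|\E_z[f(a)f'(b)]-\E_{z'}[f(a)f'(b)]\bigr|\le2q^{-101}.
\end{equation}
Indeed, expand the constraint on the value in additive characters. The trivial character cancels. For any other character $\chi$, the matrix $\chi(\langle a^1,b^1\rangle)$ has $q^{204}$ orthogonal rows, so that character contributes at most $q^{-102}$ to each expectation.

Let $\phi(x)=\min\{x,1/x\}$ for $x>0$, and let $\phi(0)=0$. The Fourier transform of the Cauchy density shows that $\phi(x)$ is an average of the powers $x^{\mathrm it}$ over $t\in\R$, with the convention $0^{\mathrm it}=0$. Suppose that $m_z(\pi)>0$, and put $\bar m=q^{100}m_z(\pi)$. Then $\phi(f_\pi(a)f'_\pi(b)/\bar m)$ is an average of products to which~\eqref{eq:disc} applies. Also $\bar m\,\phi(x/\bar m)\le x$, with equality for $x\le\bar m$. Therefore
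\[
m_{z'}(\pi)\ge\bar m\,\E_{z'}\bigl[\phi(f_\pi f'_\pi/\bar m)\bigr]\ge\E_z\bigl[f_\pi f'_\pi\,\mathbf 1_{\mathcal B^c}\bigr]-\frac2q\,m_z(\pi).
\]
Sum the resulting bound on $(m_z(\pi)-m_{z'}(\pi))_+$ over $\pi$, and average over $Y$. Let $\tilde\Pb'$ be the experiment $\tilde\Pb$ with $Z_\ell$ drawn to have value $z'$. The laws of $(v,v',\Pi)$ under $\tilde\Pb$ and $\tilde\Pb'$ are then within $0.14+2/q\le0.15$ in total variation.

\medskip\noindent\emph{Step 3: symmetry.}
Let $\mathcal H(v)$ be the event that $\Pi$ guesses $A_k(v)$ for some $k>\ell$, and define $\mathcal H(v')$ likewise. Let $\mathcal G$ be the event that $A_k(v)\ne A_k(v')$ for all $k>\ell$. Under $\Pb$, the labels $v'$ are independent of $\Pi$ given $v$. By~\eqref{eq:spread}, both $\mathcal H(v')$ and $\mathcal G^c$ have probability at most $2^{1-d}<0.01$. Steps 1 and 2 now give
\[
\tilde\Pb'\bigl(\mathcal H(v)\cap\mathcal G\bigr)\ge\tfrac23-0.01-0.1-0.15>0.4,\qquad
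\tilde\Pb\bigl(\mathcal H(v')\cap\mathcal G\bigr)\le0.11 .
\]
The pair $(v,v')$ is exchangeable, and its two paths agree before stage $\ell$ and have the same address at $\ell$. On $\mathcal G$, both experiments contain both continuations in full. They differ only in whether the value at $\ell$ comes from $v$ or from $v'$. Exchanging $v$ and $v'$ therefore shows that the two displayed probabilities are equal. This contradiction proves~\eqref{eq:alt}.
\end{proof}

\end{document}
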